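\documentclass[10pt]{article}
\usepackage[total={6in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{Exact Worst-Case Contraction Rates of Plug-and-Play Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
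\maketitle

\begin{abstract}
Plug-and-play (PnP) algorithms reconstruct an image by running ISTA or ADMM with a denoiser in place of a proximal map. For linear, symmetric, positive semidefinite denoisers, Athalye, Chaudhury, and Kumar characterized when the update operators are contractive, and later work gave upper bounds on the contraction factor in terms of the spectral gap $1-\lambda$ and the sampling ratio $\mu$. We extend the characterization to nonlinear denoisers and determine the exact worst-case rate of both algorithms, for every step size in $(0,2)$ and every penalty parameter (for ADMM, when $\lambda\geqslant 1/2$). The denoiser may be nonlinear, nonsymmetric, singular, or indefinite. For symmetric denoisers, the rate is given by an explicit quadratic equation. As the gap closes, it is asymptotically $1-\mu(1-\lambda)$ for both algorithms, whatever the step size or penalty. For indefinite denoisers, we find the exact penalty at which the guarantee for PnP-ADMM fails. The ADMM analysis rests on reducing an arbitrary linear inverse problem to inpainting in dimension two.
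\end{abstract}

\section{Introduction}

In inpainting, deblurring, and superresolution, an unknown image in $\RR^n$ is observed through a matrix $A\in\RR^{m\times n}$ and corrupted by noise. Given the observation $b$, the classical estimate minimizes
\begin{equation}\label{eq:opt}
f(x)+g(x),\qquad f(x)=\tfrac12\|Ax-b\|^2,
\end{equation}
for some regularizer $g$. Plug-and-play (PnP) methods \cite{VBW,Sreehari} dispense with $g$. They take a splitting algorithm for \eqref{eq:opt} and call a denoiser wherever the proximal map of $g$ is required.

Linear convergence of PnP was established in \cite{Ryu19} for strongly convex $f$, which excludes any $A$ with a null space. Convergence for inpainting with kernel denoisers was proved in \cite{GC}. Athalye, Chaudhury, and Kumar \cite{ACK} then showed that, for a symmetric, stochastic, positive semidefinite denoiser $W$, the PnP-ISTA and PnP-ADMM operators are contractive exactly when
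\begin{equation}\label{eq:null}
\cN(I-W)\cap\cN(A)=\{0\}.
\end{equation}
They also treated inpainting with kernel denoisers, assumed nonsingular for ADMM. Sinha et al.\ \cite{SKAC} extended this to scaled PnP and bounded the contraction factors in terms of the spectral gap and the sampling ratio, again with a nonsingular denoiser for ADMM. Banerjee and Chaudhury \cite{BC} proved convergence, without a rate, for a class of doubly stochastic denoisers when the step size or penalty is below $2/\|A\|^2$. Contractivity has recently been obtained for trained denoisers that become linear once a reference image is fixed \cite{SBMC,TSSD}. To our knowledge, the best possible rate has not been identified in any of these settings.

Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item We give a necessary and sufficient condition for contractivity that needs neither linearity nor symmetry. It reduces to \eqref{eq:null} in the setting of \cite{ACK} (Theorem~\ref{thm:iff}).
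\item We determine the exact worst-case rates of PnP-ISTA and PnP-ADMM in terms of the spectral interval of the denoiser and the sampling ratio (Theorems~\ref{thm:ista} and~\ref{thm:admm}). The bounds cover nonlinear and indefinite denoisers, and they are attained.
\item In the Euclidean norm used in \cite{ACK}, we find the exact worst-case factor for PnP-ISTA and an asymptotically exact one for PnP-ADMM (Theorems~\ref{thm:ista} and~\ref{thm:euclid}). The bounds carry over to kernel denoisers, without the nonsingularity assumption of \cite{ACK,SKAC} (Corollary~\ref{cor:kernel}).
\end{enumerate}

Tight rates for ADMM and Douglas--Rachford splitting are known when one term is strongly convex or strongly monotone \cite{GB,RTBG}, and when both terms are indicators of subspaces \cite{BBNPW}. Our problem is of neither kind. The reduction to a plane is inspired by the geometry of two subspaces \cite{Halmos,BBNPW}. The use of sector constraints and quadratic Lyapunov functions follows \cite{LRP,NLRPJ}.

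Section~\ref{sec:bg} sets up the operators. Section~\ref{sec:res} presents the results, and Section~\ref{sec:num} evaluates them on an example. All proofs are in the Appendix.

\section{Background}\label{sec:bg}

We write $\|\cdot\|$ for the Euclidean and spectral norms and set $B=A^\top A$. We assume $\|A\|\leqslant1$ throughout. This holds in the three applications above, and can otherwise be arranged by rescaling $\gamma$ and $\rho$ below.

Let $\cW\colon\RR^n\to\RR^n$ be a denoiser. PnP-ISTA with step size $\gamma$ iterates the map
\[
\cP(x)=\cW\big(x-\gamma\nabla f(x)\big).
\]
PnP-ADMM with penalty $\rho>0$ is
\[
x_{k+1}=\prox_{\rho f}(y_k-z_k),\qquad y_{k+1}=\cW(x_{k+1}+z_k),\qquad z_{k+1}=z_k+x_{k+1}-y_{k+1}.
\]
As in \cite{Ryu19,ACK}, put $u_k=y_k+z_k$. For $k\geqslant1$ we then have $y_k=\cW(u_k)$ and $u_{k+1}=\cR(u_k)$, where
\[
\cR(u)=u-\cW(u)+\prox_{\rho f}\big(2\cW(u)-u\big).
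\]
Define
\[
G=I-\gamma B,\qquad E=I-(I+\rho B)^{-1},\qquad \tau=\frac{\rho}{1+\rho}.
\]
If $\cW$ is a matrix $W$, the linear parts of $\cP$ and $\cR$ are the matrices $P=WG$ and $R=W-E(2W-I)$ studied in \cite{ACK}.

A \emph{secant} of $\cW$ is a pair $(u,w)=(y-y',\cW(y)-\cW(y'))$. For such a pair, the difference $u^+=\cR(y)-\cR(y')$ is
\begin{equation}\label{eq:step}
u^+=w-Ev,\qquad v:=2w-u.
\end{equation}

We denote by $\Lip(\cP)$ the smallest Euclidean Lipschitz constant of $\cP$ that is valid for all $b$. The \emph{rate} $\theta(\cP)$ is the infimum of the same quantity over all norms on $\RR^n$. We use the same notation for $\cR$. For a linear denoiser, these are the spectral norm and the spectral radius $\varrho$ of $P$ or $R$. If $\theta<\kappa<1$, Banach's theorem shows that the iterates approach a unique fixed point with error $O(\kappa^k)$.

To construct norms, we use the strict, discrete-time Kalman--Yakubovich--Popov lemma \cite[Theorem~2]{Rantzer}.

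\begin{proposition}\label{prop:kyp}
Let $M\in\RR^{n\times n}$ have no eigenvalue of modulus one, and let $N\in\RR^{n\times d}$. Let $S$ be a real quadratic form on $\RR^n\times\RR^d$, extended to complex vectors as a Hermitian form. Suppose that $S\big((zI-M)^{-1}Ny,\,y\big)<0$ whenever $|z|=1$ and $0\neq y\in\CC^d$. Then there is a real symmetric $X$ such that, for all real $(u,y)\ne0$,
\[
(Mu+Ny)^\top X(Mu+Ny)-u^\top Xu+S(u,y)<0.
\]
\end{proposition}

\section{Results and Discussion}\label{sec:res}

We begin with the qualitative question, then turn to rates, and end with kernel denoisers. We write $e$ for the all-ones vector, $\cN(\cdot)$ for the null space, and $\Delta[\alpha,\beta]$ for the closed disc in $\CC$ whose diameter is the real interval $[\alpha,\beta]$.

\subsection{Nonlinear Denoisers}

The denoiser is \emph{nonexpansive} if all its secants satisfy $\|w\|\leqslant\|u\|$, and \emph{firmly nonexpansive} if they satisfy $\ip{w}{u-w}\geqslant0$. Its Lipschitz constant along the unobserved directions is
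\[
\sigma=\sup\big\{\|w\|/\|u\|:\ (u,w)\text{ is a secant},\ 0\neq u\in\cN(A)\big\},
\]
with $\sigma=0$ if $A$ is injective.

\begin{theorem}\label{thm:iff}
If $\cW$ is nonexpansive and $0<\gamma<2$, then $\Lip(\cP)<1$ if and only if $\sigma<1$. If $\cW$ is firmly nonexpansive and $\rho>0$, then $\Lip(\cR)<1$ if and only if $\sigma<1$.
\end{theorem}

A symmetric $W$ with spectrum in $[0,1]$ is firmly nonexpansive, and $\|Wu\|=\|u\|$ holds only if $Wu=u$. In this case $\sigma<1$ is equivalent to \eqref{eq:null}, and we recover Theorems~1 and~2 of \cite{ACK}.

To discuss rates, we need a notion of spectral gap that makes sense for nonlinear maps. Fix a nonzero proper subspace $\U\subset\RR^n$. Let $\Pi$ be the orthogonal projector onto $\U$, and write $x_\perp=x-\Pi x$.

\begin{definition}\label{def:type}
Let $0<\lambda<1$, $-\lambda\leqslant\ell<\lambda$, and $0<\mu\leqslant1$. The denoiser has \emph{type} $[\ell,\lambda]$ if every secant satisfies
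\begin{equation}\label{eq:type}
\Pi w=\Pi u,\qquad \re\ip{w_\perp-\ell u_\perp}{\lambda u_\perp-w_\perp}\geqslant0.
\end{equation}
The forward model has \emph{level} $\mu$ if $\|Aq\|^2\geqslant\mu\|q\|^2$ for all $q\in\U$.
\end{definition}

The real part is included because we later apply \eqref{eq:type} to complex vectors. The main case is $\U=\Span\{e\}$. We can then take $\mu=\|Ae\|^2/n$, which is the fraction of retained samples in inpainting and superresolution, and is $1$ in deblurring. For this $\U$, we have the following examples.
\begin{itemize}
\item A symmetric, stochastic, positive semidefinite $W$ whose second eigenvalue is at most $\lambda$ has type $[0,\lambda]$. If $W$ is indefinite and its other eigenvalues lie in $[\ell,\lambda]$, it has type $[\ell,\lambda]$.
\item A doubly stochastic $W$ whose second singular value is at most $\lambda$ has type $[-\lambda,\lambda]$.
\item Let $\psi$ be $c$-strongly convex, and let $K_{ij}$ be the weights of a graph with algebraic connectivity $\alpha>0$. The proximal map of $\sum_{i<j}K_{ij}\psi(x_i-x_j)$, which is nonlinear in general, has type $[0,(1+c\alpha)^{-1}]$.
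\end{itemize}

\subsection{Exact Rates}

We say that a bound is \emph{attained} if, for every admissible choice of its parameters, equality holds for some $n$, $\U$, $\cW$, and $A$ satisfying the hypotheses. For $t>0$, let $p(\lambda,t)$ be the larger root of
\begin{equation}\label{eq:p}
(z-\lambda)(z-1+t)-t(1-\lambda)(1-\mu)z.
\end{equation}
This root is real and less than $1$ (see Remark~\ref{rmk:roots}).

\begin{theorem}\label{thm:ista}
Let $\cW$ have type $[\ell,\lambda]$, let $A$ have level $\mu$, and let $0<\gamma<2$. Then
\[
\Lip(\cP)^2\leqslant p\big(\lambda^2,\gamma(2-\gamma)\big),\qquad \theta(\cP)\leqslant\max\{p(\lambda,\gamma),\ \gamma-1\}.
\]
Both bounds are attained with the symmetric denoiser $W_\lambda=\lambda I+(1-\lambda)ee^\top/n$.
\end{theorem}

For comparison, separating the leading eigenvector of a symmetric denoiser gives
\begin{equation}\label{eq:old}
\|P\|^2\leqslant\lambda^2+(1-\lambda^2)\|Ge\|^2/n\leqslant1-\gamma(2-\gamma)\mu(1-\lambda^2),
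\end{equation}
which is an estimate of the kind obtained in \cite{SKAC}. As $\lambda\to1$, it underestimates the worst-case value of $1-\|P\|$ by the factor $\gamma(2-\gamma)$, which can be arbitrarily small (see Corollary~\ref{cor:asym}).

PnP-ADMM is harder, because $R$ can have nonreal eigenvalues even when $W$ is symmetric and positive semidefinite. Define
\begin{equation}\label{eq:chi}
\chi_{\omega,\nu}(z)=(z-\omega)(z-1+\tau)-\tau(1-\omega)(1-\nu)(2z-1).
\end{equation}
This is the characteristic polynomial of $R$ when $n=2$ and one coordinate is observed. Here the denoiser has eigenvalues $1$ and $\omega$, and a fraction $\nu$ of the energy of its fixed vector lies in the observed coordinate (see Remark~\ref{rmk:plane}). Assume that $\ell<1/2\leqslant\lambda$, and set
\begin{gather*}
r=\text{the larger root of }\chi_{\lambda,\mu},\qquad s=\tau+\ell(1-2\tau),\\
\hat r=\max\big\{|z|:\ \chi_{\omega,\nu}(z)=0\text{ for some }\omega\in\Delta[\ell,\lambda],\ \nu\in[\mu,1]\big\}.
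\end{gather*}

Call $z\in\CC$ a \emph{mode} if some nonzero pair $(u,w)\in\CC^n\times\CC^n$ satisfies \eqref{eq:type} and $u^+=zu$, with $u^+$ as in \eqref{eq:step}. For a linear denoiser of type $[\ell,\lambda]$, every eigenvalue of $R$ is a mode. The key step is that all slow modes already occur in dimension two.

\begin{lemma}\label{lem:reduce}
Let $\ell<1/2\leqslant\lambda$ and let $A$ have level $\mu$. If $z$ is a mode and $|z|>\max\{\lambda,1-\tau,s\}$, then $\chi_{\omega,\nu}(z)=0$ for some $\omega\in\Delta[\ell,\lambda]$ and $\nu\in[\mu,1]$. If $z$ is real, then $\omega$ can be chosen real.
\end{lemma}

This leads to our main result.

\begin{theorem}\label{thm:admm}
Let $\cW$ have type $[\ell,\lambda]$ with $\ell<1/2\leqslant\lambda$, let $A$ have level $\mu$, and let $\rho>0$.
\begin{enumerate}[label=(\alph*)]
\item $\theta(\cR)\leqslant\max\{\hat r,s\}$, and this bound is attained.
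\item If $\cW$ is a symmetric matrix, then $\varrho(R)\leqslant\max\{r,s\}$. This bound is attained with a symmetric stochastic denoiser, which is positive semidefinite if $\ell\geqslant0$.
\item Each of the two bounds is less than $1$ if and only if $\ell\geqslant0$ or $\rho<1+1/|\ell|$.
\item Let $\ell\geqslant0$. If $\rho\leqslant1$ or $3(1+\rho)(1-r)\leqslant1$, then both bounds equal $r$.
\end{enumerate}
\end{theorem}

For the denoisers of \cite{ACK}, we have $\ell=0$, so the exact worst-case rate is $\max\{r,\rho/(1+\rho)\}$. When $\mu<1$ is rational, it is attained by inpainting with a fraction $\mu$ of the pixels observed. The condition in (d) holds whenever $(1+\rho)\mu(1-\lambda)\leqslant1/6$. In that range, allowing nonlinear and nonsymmetric denoisers does not change the worst case at all.

Part (c) measures the effect of negative eigenvalues. For doubly stochastic denoisers of type $[-\lambda,\lambda]$, it enlarges the range $\rho<2$ of \cite{BC} to $\rho<1+1/\lambda$.

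The interval $[\ell,\lambda]$ can always be widened so that $\ell<1/2\leqslant\lambda$. This hypothesis therefore limits only the range in which we claim exactness.

The norm behind Theorem~\ref{thm:admm} depends on $A$. The next result controls each step in the Euclidean norm.

\begin{theorem}\label{thm:euclid}
Let $\cW$ have type $[0,\lambda]$, let $A$ have level $\mu$, and let $\rho>0$. Then
\[
\Lip(\cR)^2\leqslant1-\frac1L,\qquad L=\frac1{2\mu}\Big(\frac1{1-\lambda}+\frac1\tau\Big)+\max\Big\{2,\,1+\frac\rho2\Big\}.
\]
If $\lambda\geqslant1/2$, the example attaining Theorem~\ref{thm:admm}(b) with $\ell=0$ has $\|R\|^2\geqslant1-5/L$.
\end{theorem}

The two roots $z_\pm$ of \eqref{eq:p} satisfy $(1-z_+)(1-z_-)=t\mu(1-\lambda)$, and $z_-\to1-t$ as $\lambda\to1$. The same is true of $\chi_{\lambda,\mu}$ with $t=\tau$. Since $\theta\leqslant\Lip$, Theorems~\ref{thm:ista}--\ref{thm:euclid} give the following.

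\begin{corollary}\label{cor:asym}
Fix $\mu$, $\gamma\in(0,2)$, and $\rho>0$. Over denoisers of type $[0,\lambda]$ and forward models of level $\mu$, the supremum of each of $\Lip(\cP)$, $\theta(\cP)$, $\Lip(\cR)$, and $\theta(\cR)$ is $1-\mu(1-\lambda)(1+o(1))$ as $\lambda\to1$.
\end{corollary}

\subsection{Kernel Denoisers}

A kernel denoiser has the form $W=D^{-1}K$. Here $K$ is nonnegative, symmetric, and positive semidefinite, $D=\diag(Ke)$ is invertible, and $1$ is a simple eigenvalue of $W$. Let $\lambda\in[1/2,1)$ be an upper bound on the other eigenvalues, and let $\|x\|_D=\|D^{1/2}x\|$.

Following \cite{ACK}, we conjugate by $D^{1/2}$. This turns $W$ into a symmetric matrix of type $[0,\lambda]$ for $\U=\Span\{D^{1/2}e\}$, and leaves an inpainting matrix unchanged. In the scaled algorithms of \cite{GAC,SKAC}, $B$ is replaced by $D^{-1}B$, and the conjugation yields the ordinary algorithms with forward model $AD^{-1/2}$. Theorems~\ref{thm:ista}--\ref{thm:euclid} apply in both cases.

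\begin{corollary}\label{cor:kernel}
Let $W$ be a kernel denoiser, possibly singular, and let $0<\gamma<2$ and $\rho>0$. For inpainting with observed set $\Omega\ne\emptyset$, put $\mu=\sum_{i\in\Omega}D_{ii}/\tr D$. Then
\[
\|P\|_D^2\leqslant p\big(\lambda^2,\gamma(2-\gamma)\big),\qquad\|R\|_D^2\leqslant1-1/L,\qquad\varrho(R)\leqslant\max\{r,\tau\}.
\]
If $D\succeq I$, the same bounds hold for the scaled algorithms and any $A$ with $Ae\neq0$, with $\mu=\|Ae\|^2/\tr D$.
\end{corollary}

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates the bounds for $\ell=0$, $\lambda=0.99$, and $\mu=0.3$. The entries come from the formulas above, and no reconstruction experiments are involved. The exact rates stay near $1-\mu(1-\lambda)$ over a wide range of parameters, whereas \eqref{eq:old} deteriorates as $\gamma$ moves away from $1$. At $\rho=1000$, the rate of PnP-ADMM is set by $s=\tau$.

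\begin{table}[htbp]
\caption{Guaranteed values of $10^3(1-\text{factor})$. Larger is better.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c||c|c|c|}
\hline
$\gamma$ & $\|P\|$, \eqref{eq:old} & $\|P\|$, Thm.~\ref{thm:ista} & $\varrho(P)$, Thm.~\ref{thm:ista} & $\rho$ & $\|R\|$, Thm.~\ref{thm:euclid} & $\varrho(R)$, Thm.~\ref{thm:admm}(b)\\ \hline
0.1 & 0.57 & 2.82 & 2.82 & 0.1 & 2.68 & 2.82\\
0.5 & 2.24 & 2.98 & 2.98 & 1 & 2.91 & 3.00\\
1.0 & 2.99 & 2.99 & 3.00 & 10 & 2.87 & 3.02\\
1.9 & 0.57 & 2.82 & 3.01 & 1000 & 0.75 & 1.00\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

We extended the contractivity criterion of \cite{ACK} to nonlinear denoisers and found the exact worst-case rates of PnP-ISTA and PnP-ADMM. For PnP-ADMM, we have not determined the exact rate when $\lambda<1/2$, and we know the worst-case value of $1-\Lip(\cR)^2$ only asymptotically and up to a factor of five. Our results do not address unscaled PnP with a nonsymmetric kernel denoiser for deblurring or superresolution.

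\appendix
\section{Appendix}

\textbf{Notation}: Inner products on $\CC^n$ are linear in the first argument, $\preceq$ is the semidefinite order, and $\Lambda=\Pi+\lambda(I-\Pi)$.

\subsection{Proof of Theorem \ref{thm:iff}}

\begin{proof}
Let $\Sigma$ be the closure of the set of positive multiples of secants. Let $u_0$ be the projection of $u$ onto $\cN(A)$. Moving first along $u_0$ and then along $u-u_0$ shows that every secant satisfies $\|w\|\leqslant\sigma\|u_0\|+\|u-u_0\|$. This inequality extends to $\Sigma$, so
\begin{equation}\label{eq:sigma}
\|w\|\leqslant\sigma\|u\|\quad\text{whenever }(u,w)\in\Sigma\text{ and }Au=0.
\end{equation}

The spectrum of $G$ lies in $(-1,1]$, so $\Lip(\cP)\leqslant1$. If equality holds, compactness gives unit vectors $\xi$ and $w$ with $(G\xi,w)\in\Sigma$. Then $\|G\xi\|=1$, which forces $A\xi=0$ and $G\xi=\xi$. Hence $\sigma=1$ by \eqref{eq:sigma}. Conversely, let $y-y'\in\cN(A)$ and take $b=Ay$. Then $\nabla f$ vanishes at $y$ and $y'$, so $\cP$ agrees with $\cW$ at both points. Thus $\Lip(\cP)\geqslant\sigma$.

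For PnP-ADMM, put $x=(I+\rho B)^{-1}v$ in \eqref{eq:step}. Then $u^+=u-w+x$ and $\rho\|Ax\|^2=\ip{x}{2w-u-x}$. Expanding gives the standard Douglas--Rachford identity (cf.\ \cite{LM})
\begin{equation}\label{eq:energy}
\|u\|^2-\|u^+\|^2=\|w-x\|^2+2\ip{w}{u-w}+2\rho\|Ax\|^2.
\end{equation}
All three terms on the right are nonnegative on $\Sigma$, so $\Lip(\cR)\leqslant1$. If equality holds, all three vanish for some $(u,w)\in\Sigma$ with $\|u\|=1$. Then $v=x+\rho Bx=x=w$, so $u=w\in\cN(A)$ and $\sigma=1$.

Conversely, if $\sigma=1$, there is $(u,w)\in\Sigma$ with $Au=0$ and $\|u\|=\|w\|=1$. Firm nonexpansiveness gives $\|u-w\|^2\leqslant\|u\|^2-\|w\|^2=0$. Hence $u^+=u$, and $\Lip(\cR)=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ista}}

\begin{remark}\label{rmk:roots}
The polynomial \eqref{eq:p} is nonpositive at $\lambda$, and also at $1-t$ if $t\leqslant1$. Its value at $1$ is $t\mu(1-\lambda)>0$. Hence $\max\{\lambda,1-t\}\leqslant p(\lambda,t)<1$.

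Similarly, let $\lambda\geqslant1/2$. Then $\chi_{\lambda,\mu}$ is nonpositive at $\lambda$ and at $\max\{1-\tau,1/2\}$, and its value at $1$ is $\tau\mu(1-\lambda)$. Its smaller root $r_-$ therefore satisfies $1-r_-\geqslant\max\{1-\lambda,\tau/2\}$. Since $(1-r)(1-r_-)=\tau\mu(1-\lambda)$, we obtain
\begin{equation}\label{eq:r}
\max\{\lambda,1-\tau\}\leqslant r<1,\qquad 1-r\leqslant\mu\min\{\tau,\,2(1-\lambda)\}.
\end{equation}
\end{remark}

\begin{remark}\label{rmk:plane}
On $\CC^2$, let $W=\diag(1,\omega)$ in some orthonormal basis, and let $B$ be a rank-one orthogonal projector with $B_{11}=\nu$. The matrix $W(I-tB)$ has trace $1-t\nu+\omega(1-t+t\nu)$ and determinant $\omega(1-t)$. For $(\omega,\nu)=(\lambda,\mu)$, its characteristic polynomial is thus \eqref{eq:p}.

Moreover, $E=\tau B$. Hence $\tr R=1+\omega-\tau\nu-\tau(1-\nu)(2\omega-1)$ and $\det(I-R)=\tau\nu(1-\omega)$. It follows that $R$ has characteristic polynomial $\chi_{\omega,\nu}$.
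\end{remark}

\begin{proposition}\label{prop:lmi}
If $A$ has level $\mu$, then $I-tB\preceq p(\lambda,t)\Lambda^{-1}$ for all $t>0$ and $0<\lambda<1$. Moreover,
\begin{equation}\label{eq:angle}
\sqrt\mu\,\|x\|\leqslant\|Ax\|+\|x_\perp\|\qquad(x\in\RR^n).
\end{equation}
\end{proposition}

\begin{proof}
Let $z>p(\lambda,t)$, $\alpha_1=z-1+t$, and $\alpha_2=z/\lambda-1+t$, so that $0<\alpha_1<\alpha_2$. Put $Y=\alpha_1\Pi+\alpha_2(I-\Pi)$ and $Z=(I-B)^{1/2}$. The inequality $I-tB\preceq z\Lambda^{-1}$ reads $tZ^2\preceq Y$, or equivalently $t\|ZY^{-1}Z\|\leqslant1$. Since $\|Z\|\leqslant1$ and $\|Z\Pi Z\|=\|\Pi Z^2\Pi\|\leqslant1-\mu$,
\[
\|ZY^{-1}Z\|\leqslant\frac1{\alpha_2}+\Big(\frac1{\alpha_1}-\frac1{\alpha_2}\Big)(1-\mu).
\]
The right side is at most $1/t$ if $\alpha_1(\alpha_2-t)\geqslant t(1-\mu)(\alpha_2-\alpha_1)$. After multiplication by $\lambda$, this says that \eqref{eq:p} is nonnegative at $z$, which is true. Letting $z$ decrease to $p(\lambda,t)$ proves the first claim.

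Next, take $t=1$ and $\lambda=1/(1+c)$ with $c>0$. Since $p(\lambda,1)=1-\mu(1-\lambda)$, the first claim gives $\mu(1-\lambda)I\preceq B+c(I-\Pi)$. That is,
\[
\mu\|x\|^2\leqslant(1+1/c)\|Ax\|^2+(1+c)\|x_\perp\|^2.
\]
Taking the infimum over $c$ gives \eqref{eq:angle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ista}]
The inequality in \eqref{eq:type} says that $\|w_\perp-\frac{\lambda+\ell}2u_\perp\|\leqslant\frac{\lambda-\ell}2\|u_\perp\|$, so $\|w_\perp\|\leqslant\lambda\|u_\perp\|$. If two inputs of $\cP$ differ by $\xi$ and the outputs differ by $w$, then $(G\xi,w)$ is a secant. Therefore
\[
\|w\|\leqslant\|\Lambda G\xi\|,\qquad\|\Lambda^{-1/2}w\|\leqslant\|\Lambda^{1/2}G\xi\|\leqslant\|\Lambda^{1/2}G\Lambda^{1/2}\|\,\|\Lambda^{-1/2}\xi\|.
\]
Since $B^2\preceq B$, Proposition~\ref{prop:lmi} with $\lambda^2$ in place of $\lambda$ gives
\[
G^2\preceq I-\gamma(2-\gamma)B\preceq p\big(\lambda^2,\gamma(2-\gamma)\big)\Lambda^{-2}.
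\]
This bounds $\|\Lambda G\|^2=\|\Lambda G^2\Lambda\|$ and proves the first estimate. By the same proposition and $G\succeq(1-\gamma)I$, the spectrum of $\Lambda^{1/2}G\Lambda^{1/2}$ lies in $[\min\{0,1-\gamma\},\,p(\lambda,\gamma)]$. This proves the second estimate, in the norm $\|\Lambda^{-1/2}\cdot\|$.

For attainment, let $q=e/\sqrt n$, $\U=\Span\{q\}$, and $W=W_\lambda$. Let $A=B$ be an orthogonal projector with $\|Bq\|^2=\mu$, chosen with $B\neq I$. Some plane containing $q$ is spanned by a vector in the range of $B$ and a vector in its null space. It is invariant under $W$ and $B$, and on it we are in the situation of Remark~\ref{rmk:plane} with $(\omega,\nu)=(\lambda,\mu)$. Thus $p(\lambda,\gamma)$ is an eigenvalue of $P$.

Since $G^2=I-\gamma(2-\gamma)B$ here, the same remark gives $\|P\|^2=\varrho(W^2G^2)\geqslant p(\lambda^2,\gamma(2-\gamma))$. Finally, $A=I$ has level $\mu$ and gives $Pe=(1-\gamma)e$.
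\end{proof}

\subsection{Proof of Lemma \ref{lem:reduce}}

\begin{proof}
Put
\[
\zeta=2z-1,\quad\phi=2\tau-1,\quad a=2\lambda-1\geqslant0,\quad\beta=1-2\ell>0,
\]
and let $C=E/\tau$ and $F=I-2E=(I-C)-\phi C$. Since $\tau t\leqslant\rho t/(1+\rho t)\leqslant\tau$ on $[0,1]$, we have $B\preceq C\preceq I$.

Let $(u,w)$ be a pair associated with $z$, and let $v=2w-u$. The equation $u^+=zu$ becomes $Fv=\zeta u$. As $|z|>1/2$, we have $\zeta\ne0$, and hence $v\neq0$. Given $\Pi v=\Pi u$, the inequality in \eqref{eq:type} is equivalent to
\begin{equation}\label{eq:star}
\re\ip{v+\beta u}{v-au}\leqslant(1+\beta)(1-a)\|\Pi v\|^2.
\end{equation}
Substituting $u=Fv/\zeta$, the left side equals $\ip{h(F)v}{v}$, where
\[
h(t)=1+(\beta-a)\,t\,\re\frac1\zeta-\frac{a\beta t^2}{|\zeta|^2}=\frac{\re\big[(\zeta+\beta t)(\bar\zeta-at)\big]}{|\zeta|^2}.
\]

We have $h(t)>0$ exactly when $z$ lies outside the closed disc whose diameter joins $(1-\beta t)/2$ and $(1+at)/2$. For $t=1$, these points are $\ell$ and $\lambda$. For $t=-\phi$, they are $s\geqslant\ell$ and $(1-a\phi)/2\in[1-\lambda,\lambda]$. All four have modulus at most $\max\{\lambda,s\}<|z|$, so $h(1)$ and $h(-\phi)$ are positive. Because $a\beta\geqslant0$, the function $h$ is concave, and therefore
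\begin{equation}\label{eq:chord}
h(F)\succeq h(1)(I-C)+h(-\phi)C\succ0.
\end{equation}

By \eqref{eq:star} and \eqref{eq:chord}, $\Pi v\neq0$. Rescale the pair so that $q=\Pi v=\Pi u$ is a unit vector. Then $\ip vq=1$ and $\ip{Fv}q=\zeta$. Set
\[
\nu=\ip{Cq}q\in[\mu,1],\qquad c=\ip{Cv}q=(1-z)/\tau.
\]
The Cauchy--Schwarz inequality for the forms $C$ and $I-C$ gives
\[
|c|^2\leqslant\nu\ip{Cv}v,\qquad|1-c|^2\leqslant(1-\nu)\ip{(I-C)v}v.
\]
Since $z\neq1-\tau$, we have $c\neq1$, and so $\nu<1$. Combining these inequalities with \eqref{eq:star} and \eqref{eq:chord}, we get
\begin{equation}\label{eq:two}
h(1)\frac{|1-c|^2}{1-\nu}+h(-\phi)\frac{|c|^2}{\nu}\leqslant(1+\beta)(1-a).
\end{equation}

Now consider the two-dimensional problem with $\hat B=\diag(0,1)$, so that $\hat F=\diag(1,-\phi)$, and with $\hat\U$ spanned by $\hat q=(\sqrt{1-\nu},\sqrt\nu)$. Define
\[
\hat v=\Big(\frac{1-c}{\sqrt{1-\nu}},\ \frac c{\sqrt\nu}\Big),\qquad\hat u=\hat F\hat v/\zeta,\qquad\hat w=(\hat u+\hat v)/2.
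\]
Then $\ip{\hat v}{\hat q}=1$ and $\ip{\hat u}{\hat q}=(1-2\tau c)/\zeta=1$. Moreover, \eqref{eq:two} is precisely \eqref{eq:star} for these vectors. Hence $(\hat u,\hat w)$ satisfies \eqref{eq:type}.

Since $\hat\U^\perp$ is a line, it follows that $\hat w_\perp=\omega\hat u_\perp$ for some $\omega\in\Delta[\ell,\lambda]$. (If $\hat u_\perp=0$, then \eqref{eq:type} forces $\hat w_\perp=0$, and any $\omega$ will do.) Thus $z$ is an eigenvalue of the matrix $R$ in Remark~\ref{rmk:plane}, and $\chi_{\omega,\nu}(z)=0$. If $z$ is real, so are $\hat u$ and $\hat w$, and $\omega$ can be taken real.
\end{proof}

\subsection{Proof of Theorem \ref{thm:admm}}

We keep the notation of the preceding proof. By \eqref{eq:r}, $\hat r\geqslant r\geqslant\max\{\lambda,1-\tau\}$.

\begin{proof}[Proof of the bound in (a)]
Let $\kappa>\max\{\hat r,s\}$. By Lemma~\ref{lem:reduce}, every mode has modulus less than $\kappa$. Let the columns of $Q$ be an orthonormal basis of $\U^\perp$. The pairs with $\Pi w=\Pi u$ are those of the form $w=\Lambda u+Qy$. For them, \eqref{eq:step} reads
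\[
u^+=Mu+Ny,\qquad M=E+F\Lambda,\quad N=FQ.
\]
Let $S(u,y)$ be the left side of the inequality in \eqref{eq:type}. Since $S(u,0)=0$, every eigenvalue of $M$ is a mode, so $\varrho(M)<\kappa$. If $|z|=\kappa$, $y\neq0$, and $u=(zI-M)^{-1}Ny$, then $S(u,y)<0$, because otherwise $z$ would be a mode.

Proposition~\ref{prop:kyp}, applied to $M/\kappa$ and $N/\kappa$, now gives a symmetric $X$ with
\[
\kappa^{-2}(u^+)^\top Xu^+-u^\top Xu+S(u,y)<0\qquad\text{for all }(u,y)\neq0.
\]
Taking $y=0$ shows that $X_0:=X-\kappa^{-2}M^\top XM\succ0$. As $\varrho(M)<\kappa$, it follows that $X=\sum_{j\geqslant0}\kappa^{-2j}(M^j)^\top X_0M^j\succ0$. Every secant has $S\geqslant0$, so $\cR$ is $\kappa$-Lipschitz in the norm defined by $X$.
\end{proof}

\begin{proof}[Proof of the bound in (b)]
Suppose that $Ru=zu$ with $u\neq0$ and $|z|>\max\{r,s\}$. Then $z$ is a mode, with $v=(2W-I)u$. We rule out each possible position of $z$.

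\emph{Case $z<0$.} Here $z<-\lambda$, so $|\zeta|>1+2\lambda\geqslant\|2W-I\|$. This contradicts $\zeta u=F(2W-I)u$ and $\|F\|\leqslant1$.

\emph{Case $z>0$.} By Lemma~\ref{lem:reduce}, $\chi_{\omega,\nu}(z)=0$ for some $\omega\in[\ell,\lambda]$ and $\nu\in[\mu,1]$. If $z<1$, then $z>r\geqslant\max\{1/2,1-\tau\}$ gives
\[
\frac{\chi_{\omega,\nu}(z)}{1-\omega}=\Big(1-\frac{1-z}{1-\omega}\Big)(z-1+\tau)-\tau(1-\nu)(2z-1)\geqslant\frac{\chi_{\lambda,\mu}(z)}{1-\lambda}>0.
\]
If $z\geqslant1$, then $\tau+\omega(1-2\tau)\leqslant\max\{s,\lambda\}<z$ gives
\[
\chi_{\omega,\nu}(z)=(z-1)\big(z-\tau-\omega(1-2\tau)\big)+\tau\nu(1-\omega)(2z-1)>0.
\]
Either way we have a contradiction.

\emph{Case $z\notin\RR$.} Since $W$ and $F$ are symmetric, both $\ip uv$ and $\ip{Fv}v=\zeta\ip uv$ are real. Hence both vanish. From $(I-F)(F+\phi I)\succeq0$, we get
\[
|\zeta|^2\|u\|^2=\|Fv\|^2\leqslant\phi\|v\|^2,
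\]
and in particular $\phi>0$. Normalize $q=\Pi v$ as in the proof of Lemma~\ref{lem:reduce}. The Cauchy--Schwarz inequality for $F+\phi I=2\tau(I-C)$ gives
\[
|\zeta+\phi|^2=|\ip{(F+\phi I)v}q|^2\leqslant\phi\|v\|^2\cdot2\tau(1-\mu).
\]
Inequality \eqref{eq:star} now reads $\|v\|^2-a\beta\|u\|^2\leqslant(1+\beta)(1-a)$. Dividing by $\|v\|^2$ and using the last two displays, we obtain
\[
1\leqslant\frac{a\beta\phi}{|\zeta|^2}+\frac{2\tau(1-a)(1-\mu)(1+\beta)\phi}{|\zeta+\phi|^2}.
\]
Let $\eta=2|z|-1>0$. The triangle inequality gives $|\zeta|\geqslant\eta$ and $|\zeta+\phi|=|2z-(1-\phi)|\geqslant\eta+\phi$. Also, $\beta\phi=2s-1<\eta$. Therefore
\[
1\leqslant\frac a\eta+\frac{2\tau(1-a)(1-\mu)}{\eta+\phi}.
\]
After clearing denominators, this is $\chi_{\lambda,\mu}(|z|)\leqslant0$, which contradicts $|z|>r$.
\end{proof}

\begin{proof}[Proof that the bounds are attained]
Let $n\geqslant3$, $q=e/\sqrt n$, $\U=\Span\{q\}$, and $\xi=(1,-1,0,\dots,0)^\top/\sqrt2$. Put
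\[
W=W_\lambda-(\lambda-\ell)\xi\xi^\top.
\]
This matrix is symmetric, and its eigenvalues on $\U^\perp$ are $\ell$ and $\lambda$. It is stochastic because $We=e$ and $\ell\geqslant-\lambda$.

Let $A=B\neq I$ be an orthogonal projector with $B\xi=\xi$ and $\|Bq\|^2=\mu$. If $\mu<1$ is rational, we can choose $n$ so that $B$ is an inpainting mask that observes $\mu n$ pixels, including the first two. The invariant plane in the proof of Theorem~\ref{thm:ista} is orthogonal to $\xi$, so $W$ agrees with $W_\lambda$ on it. By Remark~\ref{rmk:plane}, $r$ is an eigenvalue of $R$. Also, $R\xi=s\xi$. This proves attainment in (b), and in (a) when $s\geqslant\hat r$.

If $\hat r>s$, choose $\omega$ and $\nu$ realizing $\hat r$, and regard the problem in Remark~\ref{rmk:plane} as a real one on $\CC^2\cong\RR^4$, with $\U=\CC\times\{0\}$. The denoiser has type $[\ell,\lambda]$, the forward model has level $\mu$, and $\varrho(R)=\hat r$.
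\end{proof}

The last two parts use the partial fraction identity
\begin{equation}\label{eq:pf}
\frac{\chi_{\omega,\nu}(z)}{(1-z)(1-\omega)(z-1+\tau)}=\frac\nu{1-z}+\frac{(1-\nu)\phi}{z-1+\tau}-\frac1{1-\omega}.
\end{equation}

\begin{proof}[Proof of (c)]
The stated condition is equivalent to each of $\ell(1-\rho)<1$, $s<1$, and $1-1/\rho<1/(1-\ell)$. It therefore suffices to show that it implies $\hat r<1$.

Let $|z|\geqslant1$, $\omega\in\Delta[\ell,\lambda]$, and $\nu\in[\mu,1]$. Since $\chi_{\omega,\nu}(1)=\tau\nu(1-\omega)\neq0$, we may assume $z\neq1$. Then $\re\frac1{1-z}\leqslant\frac12$. Moreover, $\frac1{z-1+\tau}\in\Delta[-\frac1{2-\tau},\frac1\tau]$, so
\[
\re\frac\phi{z-1+\tau}\leqslant\max\Big\{\frac\phi\tau,\frac{-\phi}{2-\tau}\Big\}\leqslant\max\Big\{1-\frac1\rho,\frac12\Big\}<\frac1{1-\ell}\leqslant\re\frac1{1-\omega}.
\]
The right side of \eqref{eq:pf} thus has negative real part, and $z$ is not a root.
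\end{proof}

\begin{proof}[Proof of (d)]
The hypothesis says that $\tau\leqslant1/2$ or $r\geqslant(2+\tau)/3$. In both cases, $r\geqslant\max\{\tau,1/2\}\geqslant s$. It remains to show that $\hat r\leqslant r$. Suppose that $\chi_{\omega,\nu}(z)=0$ with $\omega\in\Delta[\ell,\lambda]$, $\nu\in[\mu,1]$, and $t:=|z|>r$. By (c), $t<1$. By \eqref{eq:pf},
\begin{equation}\label{eq:sum}
\frac{\nu z}{1-z}=\frac\omega{1-\omega}+(1-\nu)\frac{z-\tau}{z-1+\tau}.
\end{equation}
Put $d=t-\re z\geqslant0$. Direct calculation gives
\[
\re\frac{1-z}z=x(d):=\frac{t(1-t)-d}{t^2},\qquad\re\frac{z-1+\tau}{z-\tau}=y(d):=\frac{(t+\tau-1)(t-\tau)+d}{(t-\tau)^2+2\tau d}>0.
\]

A nonzero number lies in $\Delta[0,\alpha]$ exactly when its reciprocal has real part at least $1/\alpha$. Also, $\Delta[0,\alpha]+\Delta[0,\alpha']=\Delta[0,\alpha+\alpha']$. Since $\ell\geqslant0$, we have $\frac\omega{1-\omega}\in\Delta[0,\frac\lambda{1-\lambda}]$. The right side of \eqref{eq:sum} therefore lies in $\Delta[0,k(d)]$, where
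\[
k(d)=\frac\lambda{1-\lambda}+\frac{1-\mu}{y(d)}.
\]
Hence $x(d)k(d)\geqslant\nu\geqslant\mu$, and in particular $x(d)>0$. On the other hand, $\chi_{\lambda,\mu}(t)>0$ and \eqref{eq:pf} give $x(0)k(0)<\mu$. We obtain a contradiction by showing that $x(d)k(d)\leqslant x(0)k(0)$. As $x(d)=(1-\delta)x(0)$ with $\delta=d/(t(1-t))$, it is enough to prove that $k(d)\leqslant(1+\delta)k(0)$.

If $\tau\leqslant1/2$, then $y(d)=1-(1-2\tau)\re\frac1{z-\tau}\geqslant y(0)$, so $k(d)\leqslant k(0)$.

Otherwise, $t\geqslant(2+\tau)/3\geqslant1/(2-\tau)$. Hence $t-\tau\geqslant2(1-t)$ and $2t-1\geqslant\tau t$. The number $\alpha=(2t-1)(t-\tau)$ thus satisfies $\alpha\geqslant2\tau t(1-t)$. It also satisfies $\alpha\geqslant\alpha':=(t+\tau-1)(t-\tau)>0$. Therefore
\[
\frac{1+1/y(d)}{1+1/y(0)}=\frac{1+(1+2\tau)d/\alpha}{1+d/\alpha'}\leqslant1+\frac{2\tau d}\alpha\leqslant1+\delta.
\]
Finally, $k(d)$ is the sum of $(1-\mu)(1+1/y(d))$ and the constant $\frac\lambda{1-\lambda}-(1-\mu)$, which is nonnegative because $\lambda\geqslant1/2$. Thus $k(d)\leqslant(1+\delta)k(0)$.
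\end{proof}

\subsection{Proof of Theorem \ref{thm:euclid}}

\begin{proof}
Take a secant $(u,w)$, let $x$ be as in \eqref{eq:energy}, and let $\delta=\|u\|^2-\|u^+\|^2$. By \eqref{eq:type} with $\ell=0$, we have $\ip w{u-w}\geqslant\frac{1-\lambda}\lambda\|w_\perp\|^2$. By \eqref{eq:angle},
\[
\sqrt\mu\,\|x\|\leqslant\|w-x\|+\|w_\perp\|+\|Ax\|.
\]
The Cauchy--Schwarz inequality and \eqref{eq:energy} then give
\[
\mu\|x\|^2\leqslant\Big(1+\frac\lambda{2(1-\lambda)}+\frac1{2\rho}\Big)\delta=\frac12\Big(\frac1{1-\lambda}+\frac1\tau\Big)\delta.
\]
Since $v=x+\rho Bx$ and $B^2\preceq B$,
\[
\|u\|^2=\|v\|^2+4\ip w{u-w}\leqslant\|x\|^2+(2\rho+\rho^2)\|Ax\|^2+4\ip w{u-w}\leqslant\|x\|^2+\max\Big\{2,1+\frac\rho2\Big\}\delta.
\]
Hence $\|u\|^2\leqslant L\delta$, which is the stated bound.

Now let $\lambda\geqslant1/2$ and $\theta_*=\max\{r,\tau\}$. By \eqref{eq:r}, $1-\theta_*$ is at most each of $2\mu(1-\lambda)$, $\mu\tau$, $1/2$, and $1/(1+\rho)$. Thus $L(1-\theta_*)\leqslant1+\frac12+1$. The example attaining Theorem~\ref{thm:admm}(b) has $\|R\|\geqslant\theta_*$, so $1-\|R\|^2\leqslant2(1-\theta_*)\leqslant5/L$.
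\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{VBW} S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg. Plug-and-play priors for model based reconstruction. \emph{Proc. IEEE GlobalSIP}, 2013.
\bibitem{Sreehari} S.~Sreehari et al. Plug-and-play priors for bright field electron tomography and sparse interpolation. \emph{IEEE Trans. Comput. Imaging}, 2, 2016.
\bibitem{Ryu19} E.~K. Ryu, J.~Liu, S.~Wang, X.~Chen, Z.~Wang, and W.~Yin. Plug-and-play methods provably converge with properly trained denoisers. \emph{Proc. ICML}, 2019.
\bibitem{GC} R.~G. Gavaskar and K.~N. Chaudhury. Plug-and-play ISTA converges with kernel denoisers. \emph{IEEE Signal Process. Lett.}, 27, 2020.
\bibitem{ACK} C.~D. Athalye, K.~N. Chaudhury, and B.~Kumar. On the contractivity of plug-and-play operators. \emph{IEEE Signal Process. Lett.}, 30:1447--1451, 2023.
\bibitem{SKAC} A.~Sinha, B.~Kumar, C.~D. Athalye, and K.~N. Chaudhury. Linear convergence of plug-and-play algorithms with kernel denoisers. arXiv:2505.15318, 2025.
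\bibitem{BC} D.~Banerjee and K.~N. Chaudhury. On the Schur stability of some image reconstruction operators. arXiv:2509.06715, 2025.
\bibitem{SBMC} A.~Sinha, A.~Banerjee, T.~Mukherjee, and K.~N. Chaudhury. Trainable nonexpansive denoisers for contractive image reconstruction. \emph{Proc. ICML}, 2026. arXiv:2607.23347.
\bibitem{TSSD} Trainable symmetric stochastic denoisers for convergent image reconstruction. Preprint, arXiv:2612.45010.
\bibitem{GB} P.~Giselsson and S.~Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control}, 62, 2017.
\bibitem{RTBG} E.~K. Ryu, A.~B. Taylor, C.~Bergeling, and P.~Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem{BBNPW} H.~H. Bauschke, J.~Y. Bello Cruz, T.~T.~A. Nghia, H.~M. Phan, and X.~Wang. The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle. \emph{J. Approx. Theory}, 185, 2014.
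\bibitem{Halmos} P.~R. Halmos. Two subspaces. \emph{Trans. Amer. Math. Soc.}, 144, 1969.
\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{NLRPJ} R.~Nishihara, L.~Lessard, B.~Recht, A.~Packard, and M.~I. Jordan. A general analysis of the convergence of ADMM. \emph{Proc. ICML}, 2015.
\bibitem{Rantzer} A.~Rantzer. On the Kalman--Yakubovich--Popov lemma. \emph{Systems Control Lett.}, 28:7--10, 1996.
\bibitem{GAC} R.~G. Gavaskar, C.~D. Athalye, and K.~N. Chaudhury. On plug-and-play regularization using linear denoisers. \emph{IEEE Trans. Image Process.}, 30, 2021.
\bibitem{LM} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16, 1979.
\end{thebibliography}

\end{document}
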